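# The Optimality of the Warshall-Floyd Algorithm among All Monotone Straight-Line Algorithms

Claude

*Autonomous unpublished manuscript*

## *Abstract*

All-shortest-path algorithms are considered which perform a fixed sequence of operations, each operation being an arbitrary nondecreasing real function. An operation with $r$ arguments is charged $r-1$. It is shown that every such algorithm which is correct on a complete $n$-node network for all positive integer spans, not necessarily symmetric, has cost at least $2n(n-1)(n-2)$. This is exactly the cost of the Warshall-Floyd algorithm. In particular, the lower bound $n(n-1)(n-2)$ of Nakamori and Iri remains true when triple-operations are replaced by arbitrary nondecreasing operations of three arguments. The least cost is also determined for star networks and for the min-plus matrix product.

## 1. *Introduction*

The classical methods for the all-shortest-path problem repeat the triple-operation $a_{ij}:=\min(a_{ij},a_{ik}+a_{kj})$ in an order fixed beforehand. M. Nakamori and M. Iri [1] proved that a complete $n$-node network requires $n(n-1)(n-2)$ triple-operations, so that the Warshall-Floyd algorithm [2] is optimal in this family. Outside the family the bound fails, and algorithms with an exponent below 3 are now known [3], [4]. It is natural to ask which properties of the triple-operation are responsible for the bound.

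In the present paper we show that, for a fixed sequence of operations, two properties suffice: the operation has three arguments, and it is nondecreasing in each. The operations may be discontinuous, they may differ from step to step, and their results need not represent paths. To our knowledge, the exact count was known only for algorithms built from min and $+$. The earlier results are compared with ours in §3.5.

In §2, monotone algorithms and their cost are defined. In §3, a family of tests is attached to the paths of lengths 1 and 2, and the combinations of tests which one intermediate result can serve are examined. This leads to the lower bound $2n(n-1)(n-2)$ on the cost for a complete network with positive integer spans, not necessarily symmetric (Theorem 1). It contains Theorems 4 and 6 of [1] as special cases. In §4, a lower bound for an arbitrary network is derived and is shown to be attained for some specially structured networks.

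## 2. *Monotone All-Shortest-Path Algorithms*

Let the nodes be $1,\dots,n$, where $n\ge3$. An ordered pair of distinct nodes is called an *arc* and is written $ij$; its *tail* is $i$ and its *head* is $j$. Until §4 the network is complete, so that every arc has a *span* $d_{ij}$. The spans $d_{ij}$ and $d_{ji}$ are independent. We denote by $d^\infty_{ij}$ the least span of a path from $i$ to $j$.

A *monotone algorithm* is a finite sequence of *quantities*. Each quantity is a span $d_{ij}$, a constant, or the result

$$g=\varphi(g_1,\dots,g_r)\qquad(r\ge1) \tag{2.1}$$

of an *operation* on earlier quantities. Here $\varphi$ is any function which is nondecreasing in each argument. The values are real numbers or $\pm\infty$. A quantity may be used any number of times. Every quantity is thus a nondecreasing function $g(D)$ of the matrix $D=(d_{ij})$.

The algorithm is *valid* if, for every arc $ij$, one of its quantities equals $d^\infty_{ij}$ whenever all spans are positive integers. We call that quantity the *output* for $ij$. Nothing is required for other spans.

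The *cost* of the operation (2.1) is $r-1$, and the cost of an algorithm is the sum of the costs of its operations. Operations of one argument are free, and a triple-operation has cost 2. For example, the following valid algorithm has cost $2n(n-1)(n-2)$.

*Warshall-Floyd algorithm* [2]:

```
for k := 1 to n do
  for all i, j such that i, j, k are distinct do
    a[i,j] := min(a[i,j], a[i,k] + a[k,j])
```

Monotone algorithms are the monotone real circuits of P. Pudlák [5] and of A. Haken and S. A. Cook [6], here with numerical inputs and any number of arguments per operation. A. Rosenbloom [7] showed that, already with two arguments per operation, such circuits can be exponentially smaller than Boolean circuits.

## 3. *Tests and the Optimality of an Algorithm*

3.1. *Tests.* For distinct nodes $i,k,j$ we introduce two symbols $R(i,k,j)$ and $C(i,k,j)$, and for distinct $i,j$ a symbol $E(i,j)$. We call them *tests*, with *source* $i$, *sink* $j$ and, in the first two cases, *pivot* $k$. The set $T$ of all tests has

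$$|T|=2n(n-1)(n-2)+n(n-1) \tag{3.1}$$

members.

Each test $t$ has a *target*, which is the arc $ij$. It also has a *path* $\pi(t)$, a distinguished arc of that path called its *key*, and a set of arcs $F(t)$ called its *barrier*. The barrier of $E(i,j)$ is $\{ij\}$. The barrier of an $R$- or $C$-test consists of the target, the key, and one further arc for each node $l\notin\{i,k,j\}$. The definitions are given in Table 1.

| test | path | key | further arc if $k>i,j,l$ | further arc otherwise |
|---|---|---|---|---|
| $R(i,k,j)$ | $(i,k,j)$ | $ik$ | $il$ | $lj$ |
| $C(i,k,j)$ | $(i,k,j)$ | $kj$ | $lj$ | $il$ |
| $E(i,j)$ | $(i,j)$ | $ij$ | none | none |

Table 1. The tests.

We say that $t$ *blocks* $s$ if $F(t)$ contains an arc of $\pi(s)$. The following two facts will be used throughout.

(T1) Every arc in the barrier of a test with target $ij$ has tail $i$ or head $j$. The key is the only arc of $\pi(t)$ in $F(t)$.

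(T2) Two distinct tests with the same key have distinct targets, and their paths have no other arc in common.

For (T2), note that the tests with key $ab$ are $E(a,b)$, the tests $R(a,b,j)$ and the tests $C(m,a,b)$.

All the definitions are invariant under *reversal*. This exchanges $ij$ with $ji$, $R(i,k,j)$ with $C(j,k,i)$, and $E(i,j)$ with $E(j,i)$.

3.2. *Tests separated by a quantity.* Fix a valid monotone algorithm with $N$ quantities. Put $K=|T|\,2^{N|T|}$ and $M=4^{K+1}$. For each test $t$ and each $p=1,\dots,K$ we define two matrices of spans.

- In $P_t^p$, the arcs of $\pi(t)$ have span $M+4^p$ and all other arcs have span $3M$.
- In $Q_t^p$, the arcs of $F(t)$ have span $M+3\cdot4^p$ and all other arcs have span $M$, except that the target of an $R$- or $C$-test has span $3M$.

Let $ij$ be the target of $t$. Then

$$d^\infty_{ij}(P_t^p)<d^\infty_{ij}(Q_t^p). \tag{3.2}$$

For an $E$-test the two sides are $M+4^p$ and $M+3\cdot4^p$. For the other tests the left side is at most $2M+2\cdot4^p$. In $Q_t^p$, every two-arc path from $i$ to $j$ meets the barrier and has span at least $2M+3\cdot4^p$, and every other path from $i$ to $j$ has span at least $3M$. This proves (3.2).

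By (T1),

$$\text{the key of }t\text{ is the only arc whose span is smaller in }P_t^p\text{ than in }Q_t^p. \tag{3.3}$$

We write $t\to s$ if $t$ is an $E$-test or the target of $t$ is not an arc of $\pi(s)$. Comparing spans on and off $\pi(s)$, we obtain the entrywise inequalities

$$Q_t^p\le P_s^{p'}\quad\text{for }p<p',\text{ if }t\to s, \tag{3.4}$$

$$Q_t^p\le P_s^{p'}\quad\text{for all }p,p',\text{ if }t\text{ does not block }s. \tag{3.5}$$

For each $p$, consider the set of pairs $(g,t)$ such that $g(P_t^p)<g(Q_t^p)$. There are at most $2^{N|T|}$ possible sets, so some $|T|$ values of $p$ give the same set. From now on we use only these values. We say that $g$ *separates* $t$ if $(g,t)$ belongs to that set.

A set $V$ of tests is called *coherent* if $t$ blocks $s$ whenever $s$ and $t$ are distinct and there is a chain $s\to\cdots\to t$ within $V$. Subsets of a coherent set are coherent.

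*Lemma 1. The tests separated by any one quantity form a coherent set.*

*Proof:* Let $t_1\to\cdots\to t_h$ be a chain of tests separated by $g$. We may assume that it has no repetition, so that $h\le|T|$. Choose $p_1<\dots<p_h$ among the retained values. If $t_h$ did not block $t_1$, then (3.4) and (3.5) would give

$$g(P_{t_1}^{p_1})<g(Q_{t_1}^{p_1})\le g(P_{t_2}^{p_2})<\cdots<g(Q_{t_h}^{p_h})\le g(P_{t_1}^{p_1}),$$

which is impossible. ∎

3.3. *The structure of coherent sets.* A coherent set may contain many tests with one key. We show that it can contain two repeated keys only in one particular way.

*Lemma 2. Let $t_1,t_2$ be distinct tests with key $e$, and let $s_1,s_2$ be distinct tests with key $f\ne e$. Suppose that the four tests form a coherent set. Then, after reversal and exchange of the two pairs if necessary, there are distinct nodes $a,q<b$ such that*

$$t_h=R(a,b,j_h),\quad j_h<b\quad(h=1,2),\qquad \{s_1,s_2\}=\{R(a,q,b),\,C(b,a,q)\}.$$

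*Proof:* The list of tests with a given key shows that $t_1\to t_2\to t_1$ and $s_1\to s_2\to s_1$. There is an arrow from some $t_h$ to some $s_{h'}$. Otherwise the two distinct targets of $t_1,t_2$ would lie on both $\pi(s_1)$ and $\pi(s_2)$, contrary to (T2). Likewise there is an arrow in the other direction.

Hence each of the four tests blocks all the others. None is an $E$-test, since, by (T2), an $E$-test cannot block both tests of the other pair.

*Case 1: one pair consists of two $R$-tests or of two $C$-tests.* By symmetry, let $t_h=R(a,b,j_h)$. Let $s$ be $s_1$ or $s_2$. Since $s$ blocks $t_1$ and $t_2$, there are two possibilities:

- $ab\in F(s)$, and $s$ has source $a$ or sink $b$;
- $bj_1,bj_2\in F(s)$, and $s$ has source $b$.

We claim that $s$ has source $a$ or a path of the form $(b,a,w)$. Suppose that its source is not $a$. If its pivot is $a$, then its source is $b$, for otherwise $ab$ would lie in both $F(s)$ and $\pi(s)$ and would be the key. If its pivot is not $a$, then no arc of $\pi(s)$ has tail $a$. Since $t_1$ and $t_2$ both block $s$, the two arcs then have heads $j_1$ and $j_2$. The sink is therefore not $b$, and the path is $(b,j_1,j_2)$ or $(b,j_2,j_1)$. But $t_1$ does not block the former path and $t_2$ does not block the latter. This proves the claim.

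Among the tests allowed by the claim, $C(a,k,w)$ shares its key with no other. Hence $f=ba$, or $f=aq$ for some $q\ne b$.

Let $f=ba$, so that $s_1=R(b,a,w)$. Choose $h$ with $j_h\ne w$. The test $t_h$ can block $s_1$ only by $aw$, which requires $b>a$. The test $s_1$ can block $t_h$ only by $bj_h$, which requires $a>b$. This is a contradiction.

Let $f=aq$. Each of $s_1,s_2$ is $C(b,a,q)$ or of the form $R(a,q,w)$. Their arcs other than the key have tails different from $a$ and have distinct heads, so $F(t_h)$ cannot contain both. Thus $aq\in F(t_h)$ for $h=1,2$. This means that $j_h=q$ or $b>a,q,j_h$. The latter holds for at least one $h$, and so $a,q,j_1,j_2<b$.

A test $R(a,q,w)$ which blocks both $t_1$ and $t_2$ has $ab$ in its barrier. As $q<b$, this forces $w=b$. We have reached the asserted configuration.

*Case 2: $t_1=R(a,b,j)$, $t_2=C(m,a,b)$, $s_1=R(x,y,u)$, $s_2=C(v,x,y)$.* We show that this is impossible. Let $s$ be $s_1$ or $s_2$. Either $ab\in F(s)$ or $bj,ma\in F(s)$.

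In the first event, $ab$ is not on $\pi(s)$, and $s$ has source $a$ or sink $b$. If the source is $a$, then, since $t_2$ blocks $s$, the pivot is $m$ or the sink is $b$. If the sink is $b$, then, since $t_1$ blocks $s$, the pivot is $j$ or the source is $a$.

In the second event, the target of $s$ is $ba$ or $mj$. It is not $ba$, because $t_1$ blocks no path $(b,k,a)$.

Therefore the paths of $s_1$ and $s_2$ are among

$$(a,m,\cdot),\qquad(a,\cdot,b),\qquad(\cdot,j,b),\qquad(m,\cdot,j). \tag{3.6}$$

If $x=a$, then (3.6) gives $\pi(s_2)=(m,a,j)$, which $t_2$ does not block. So $x\ne a$ and, by reversal, $y\ne b$. Now $\pi(s_1)$ is $(x,j,b)$ or $(m,y,j)$, and $\pi(s_2)$ is $(a,m,y)$ or $(m,x,j)$. The two second alternatives cannot hold together, since one requires $x=m$ and the other $x\ne m$. Three combinations remain.

(i) $s_1=R(m,j,b)$ and $s_2=C(a,m,j)$. The nodes $a,b,j,m$ are distinct, and each is the pivot of one of the four tests. For $h=1,2$, the test $t_h$ can block $s_h$ only by $mj$, and $s_h$ can block $t_h$ only by $ab$. In all four instances the arc belongs to the last column of Table 1. Hence none of $a,b,j,m$ is the largest of the four, which is absurd.

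(ii) $s_1=R(x,j,b)$ and $s_2=C(m,x,j)$. The nodes $a,b,j,m,x$ are distinct. The test $t_2$ must block $s_1$ by $jb$, so $a>m,b,j$. It must block $s_2$ by $mx$, and this now gives $x>a$. The test $s_2$ must block $t_1$ by $bj$, so $x>m,j,b$. It must block $t_2$ by $ma$, and this now gives $a>x$. This is a contradiction.

(iii) $s_1=R(m,y,j)$ and $s_2=C(a,m,y)$. This is the reversal of (ii). ∎

*Remark 1.* Combination (i) is the reason for the two columns of further arcs in Table 1. If the last column were always used, the quantity $\min(d_{ab},d_{mj})$ would separate all four tests.

Next we determine which tests can accompany the configuration of Lemma 2.

*Lemma 3. Let $a,j,q$ be distinct nodes less than $b$. Put $t=R(a,b,j)$, $s=R(a,q,b)$ and $s'=C(b,a,q)$.*

(a) *If $t,s',z$ are distinct and form a coherent set, then $z$ is one of*

$$s,\qquad R(a,b,l)\ \ (l<b),\qquad R(a,q,j),\qquad R(b,l,j)\ \ (l>b).$$

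(b) *If $t,s,z$ are distinct and form a coherent set, then $z$ has key $ab$ or target $ab$, or is one of*

$$s',\qquad R(a,q,j),\qquad C(a,b,j),\qquad R(l,j,b)\ \ (l>b).$$

*Proof:* Table 1 gives

$$F(t)=\{al: l\le b\}\cup\{lj: l>b\},$$

$$F(s)=\{aq\}\cup\{lb: l\ne q\},\qquad F(s')=\{aq\}\cup\{bl: l\ne a\}.$$

It also gives the following fact.

(∗) Neither $E(a,q)$ nor $R(b,a,q)$ blocks $t$, and $R(a,q,w)$ blocks $t$ only if $w=b$ or $w=j$.

(a) We have $t\to s'\to t$. The paths of $t$ and $s'$ have no common arc, so $z\to t$ or $z\to s'$. Their targets $aj$ and $bq$ do not form a path, so $t\to z$ or $s'\to z$. Hence the three tests block one another.

Since $z$ blocks both $(a,b,j)$ and $(b,a,q)$, and $\{b,j\}$ is disjoint from $\{a,q\}$, its source is $a$ or $b$.

Let the source be $a$. As $s'$ blocks $z$, the path of $z$ is $(a,q)$, $(a,q,w)$ or $(a,b,l)$.

- The test $C(a,q,w)$ does not block $s'$. So, by (∗), the first two forms yield only $s$ and $R(a,q,j)$.
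- The test $R(a,b,l)$ blocks $s'$ only if $l<b$.
- The test $C(a,b,l)$ blocks $t$ only if $l=j$, and $C(a,b,j)$ does not block $s'$.

Let the source be $b$. As $t$ blocks $z$, the path of $z$ is $(b,a,w)$, or $(b,l,j)$ with $l>b$. In the first case $w=q$, because $s'$ blocks $z$. This is excluded by (∗) and $z\ne s'$. In the second case $z=R(b,l,j)$, because $C(b,l,j)$ does not block $s'$.

(b) Suppose that neither the key nor the target of $z$ is $ab$.

If $ab$ is on $\pi(z)$, then $z$ is $C(a,b,l)$ or $R(l,a,b)$. In both cases $t\to z$, so $z$ blocks $t$. This leaves only $C(a,b,j)$.

If $ab$ is not on $\pi(z)$, then $t\to s\to z$, so $z$ blocks $t$ and $s$. A test with target $bj$ cannot block $s$. Hence $z\to t\to s$, and both $t$ and $s$ block $z$.

Suppose first that $aq$ is on $\pi(z)$. A test $C(a,q,w)$ with $w\ne b$ does not block $s$. A test with path $(w,a,q)$ can block $t$ only if $w=b$. By (∗), only $R(a,q,j)$ and $s'$ remain.

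Suppose next that $aq$ is not on $\pi(z)$. Since $s$ blocks $z$, the path contains an arc $kb$, where $k\ne a$. Neither this arc nor any arc with tail $b$ lies in $F(t)$. So $\pi(z)=(l,k,b)$ with $lk\in F(t)$. Since the target is not $ab$, we have $k=j$ and $l>b$. Finally, $C(l,j,b)$ does not block $t$, so $z=R(l,j,b)$. ∎

3.4. *Admissible sets.* For an arc $aq$ and a node $b>a,q$ we define two *exceptional sets*, with *base* $aq$ and *apex* $b$:

$$W(aq,b)=\{R(a,q,b),C(b,a,q)\}\cup\{R(a,b,l): l<b\},$$

$$W^*(aq,b)=\{R(a,q,b),C(b,a,q)\}\cup\{C(l,b,q): l<b\}.$$

The *guard* of an exceptional set is the member whose target is the base. It is $R(a,b,q)$ for the first set and $C(a,b,q)$ for the second. Reversal exchanges $W(aq,b)$ with $W^*(qa,b)$.

Let $\Delta$ be a set of tests, which we regard as discarded. A set $U$ disjoint from $\Delta$ is called *$\Delta$-admissible* if all its members have the same key, or if it lies in an exceptional set whose guard belongs to $\Delta$. Two properties are immediate.

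(A1) The members of an admissible set have distinct targets.

(A2) If $U$ is $\Delta$-admissible and $\Delta\subseteq\Delta'$, then every subset of $U\setminus\Delta'$ is $\Delta'$-admissible.

*Lemma 4. Let $U$ and $U'$ be disjoint $\Delta$-admissible sets whose union $V$ is coherent. Then there is a test $z$ such that $V\setminus\{z\}$ is $(\Delta\cup\{z\})$-admissible.*

*Proof:* If $V$ is already admissible, any $z$ will do. If $U$ or $U'$ has just one member, we take that member as $z$. So let both have at least two members.

Suppose that each of $U,U'$ has a single key, the two keys being different. By Lemma 2 we may assume that the keys are $ab$ and $aq$, respectively, with $a,q<b$. Apply Lemma 2 to any two members of $U$ and any two members of $U'$. No reversal occurs, because the keys have different heads. No exchange occurs, because $q<b$. Hence $V\subseteq W(aq,b)$, and we take the guard as $z$.

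In the remaining case we may assume, by symmetry, that $U$ has two keys and lies in a set $W(aq,b)$ whose guard is in $\Delta$. In the notation of Lemma 3, $U$ contains a test $t=R(a,b,j)$ with $j\ne q$, and it contains $s$ or $s'$. By that lemma, every member of $U'$ occurs in the following list.

1. The tests with key $ab$.
2. The tests with target $ab$.
3. The tests $s'$ and $R(a,q,j)$.
4. The test $C(a,b,j)$, and the tests $R(b,l,j)$ and $R(l,j,b)$ with $l>b$.

We claim that *$U'$ has the single key $ab$, or has the single key $aq$, or lies in a set $W(aq',b)$ whose guard is in $\Delta$.*

The keys in item 2 are distinct, and each has tail $a$ or head $b$. The keys in item 4 are distinct, and none has tail $a$ or head $b$. So only $ab$ and $aq$ are repeated as keys in the list. This proves the claim when $U'$ has a single key.

Otherwise $U'$ lies in an exceptional set with some base $f$ and apex $b'$, whose guard is in $\Delta$. It contains a test $x$ with key $f$, and a test $y$ with pivot $b'$ which is not the guard. The node of $x$ outside its key is $b'$, and $b'$ is the largest node of both $x$ and $y$. The target of $y$ differs from $f$ but has the same tail or the same head. The list leaves three possibilities for $x$.

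- *$x$ has key $ab$, and $b'>b$.* A listed test with pivot greater than $b$ has target $ab$ or $bj$. Neither is possible for $y$.
- *$x=R(a,q,j)$, and $b'=j<b$.* Then $y$ does not contain the node $b$. But $x$ is the only listed test which avoids $b$.
- *$x$ is $s'$ or some $R(a,q',b)$, and $b'=b$.* Then $f$ has the form $aq'$. The exceptional set is not $W^*(aq',b)$, since the list contains no test $C(l,b,q')$ with $l\ne a$. So it is $W(aq',b)$.

This proves the claim. In particular, all keys in $V$ have tail $a$. We now choose $z$.

Suppose that $R(a,q,j)\in U'$. By the claim, $U'$ has the single key $aq$. If $U$ contained a test $R(a,b,j')$ with $j'\ne j$, then Lemma 3, applied with $j'$ in place of $j$, would exclude $R(a,q,j)$. Hence all members of $V$ except $t$ have key $aq$, and we take $z=t$.

Suppose that $R(a,q,j)\notin U'$ and $s'\in V$. Since all keys have tail $a$, Lemma 3(a) gives $V\subseteq W(aq,b)$. So $V$ is already admissible.

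Suppose finally that $R(a,q,j)\notin U'$ and $s'\notin V$. Then $U$ consists of $s$ and of tests $R(a,b,l)$ with $l<b$. No listed test with key $aq$ is left for $U'$. By the claim, $V\setminus\{s\}$ has the single key $ab$ or lies in a set $W(aq',b)$ whose guard is in $\Delta$. We take $z=s$. ∎

3.5. *Optimality on a complete network.* Lemma 4 allows us to pay for each discarded test with one unit of cost. Hence we have

*Theorem 1. Every valid monotone algorithm for a complete $n$-node network has cost at least $2n(n-1)(n-2)$. The Warshall-Floyd algorithm attains this bound.*

*Proof:* By (3.2), each test $t$ is separated by the output for its target. If the result of an operation separates $t$, then so does one of its arguments, because the operation is nondecreasing. We can therefore go back from the output, choosing one argument at each step, through quantities which all separate $t$. A constant separates no test. So, by (3.3), we end at the span of the key of $t$. Fix one such *route* for every test.

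We now go through the quantities in their order and build up a set $\Delta$, initially empty. We maintain the following condition: for each quantity already treated, the tests outside $\Delta$ whose routes contain that quantity form a $\Delta$-admissible set. By (A2), enlarging $\Delta$ preserves this condition.

At a constant there is no route. At a span $d_{ij}$ all routes belong to tests with key $ij$. In these cases nothing needs to be discarded.

At $g=\varphi(g_1,\dots,g_r)$, divide the undiscarded tests routed through $g$ into $r$ classes according to the argument chosen. Each class is admissible, and their union is coherent by Lemma 1. We unite the classes one after another by Lemma 4, each time adding $z$ to $\Delta$ and removing it from all classes. This establishes the condition at $g$ and adds at most $r-1$ tests to $\Delta$.

At the end, $|\Delta|$ is at most the cost of the algorithm. All tests with target $ij$ are routed through the output for $ij$, so by (A1) at most one of them lies outside $\Delta$. By (3.1),

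$$|\Delta|\ge|T|-n(n-1)=2n(n-1)(n-2).\qquad∎$$

Counting operations instead of cost, we obtain

*Theorem 2. Let $r\ge2$. A valid monotone algorithm for a complete $n$-node network whose operations have at most $r$ arguments contains at least $2n(n-1)(n-2)/(r-1)$ operations. The least possible number of operations is exactly $2n(n-1)(n-2)$ for $r=2$, and exactly $n(n-1)(n-2)$ for $r=3$.*

Theorems 4 and 6 of [1] are the case $r=3$ with every operation a triple-operation. The Dantzig and Katayama-Watanabe algorithms, shown in [1] to attain that bound, are therefore also optimal among all monotone algorithms.

*Remark 2.* Validity was used only through (3.2). The bound thus holds if each output is merely a strictly increasing function of $d^\infty_{ij}$. Dividing the matrices by $M$, we see that it also holds for algorithms required to be correct only for rational spans in $[1,3]$.

For programs built from min and $+$ alone, L. R. Kerr [8] proved that a min-plus product of $n\times n$ matrices needs $n^3$ additions. To our knowledge, the count $2n(n-1)(n-2)$ for such programs goes back to D. B. Johnson [9]. B. Mahr [10] gave lower bounds depending on the network for programs over semirings. We claim no novelty for the operations min and $+$.

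The monotone Boolean matrix product was shown to require cubic size by V. R. Pratt [11], and its exact complexity was found by M. S. Paterson [12] and by K. Mehlhorn and Z. Galil [13]. Applied to spans $0$ and $\infty$ on three layers of $n/3$ nodes, their result gives about $2n^3/27$ for programs built from min, max and $+$. Theorem 1 gives the exact value for these programs and allows every other nondecreasing operation as well. The cubic bound of D. R. Karger, D. Koller and S. J. Phillips [14] concerns algorithms which branch on comparisons of path spans. It neither contains nor is contained in ours.

Some ingredients of our proof are borrowed. Counting the paths of length 2 is the idea of [1]. Raising one arc of each such path imitates the maximal zero inputs of the Boolean product studied in [12], [13]. Tracing a pair of inputs back through a circuit is the method of M. Karchmer and A. Wigderson [15]; see [16] for real operations.

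## 4. *Optimal Algorithms for Specially Structured Networks*

4.1. *A general lower bound.* Let a network $G$ now be an arbitrary set of arcs; a branch in the sense of [1] corresponds to two opposite arcs. Only the spans of arcs of $G$ are inputs. Validity is defined as before, with $d^\infty_{ij}=\infty$ if there is no path from $i$ to $j$.

Let $\lambda(G)$ be the number of paths $(i,k,j)$ in $G$ with three distinct nodes. Let $\nu(G)$ be the number of ordered pairs $(i,j)$ which are joined by such a path but not by an arc.

*Theorem 3. Every valid monotone algorithm for a network $G$ has cost at least $2\lambda(G)-\nu(G)$.*

*Proof:* We route only the tests whose paths lie in $G$. We restrict the matrices $P_t^p$ and $Q_t^p$ to the arcs of $G$, and keep the definitions of barriers and blocking unchanged.

Deleting arcs does not decrease a distance in $Q_t^p$, and $\pi(t)$ is still present in $P_t^p$. So (3.2) remains true, as do (3.3)-(3.5) and Lemma 1. Lemmas 2-4 concern only sets of tests. The proof of Theorem 1 therefore applies. It has $2\lambda(G)+|G|$ tests and $|G|+\nu(G)$ targets, and the cost is at least the difference. ∎

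4.2. *Networks for which the bound is attained.* We call a numbering of the nodes *regular* if the following holds for all distinct $i$ and $k$: if $G$ has a path from $i$ to $k$, or from $k$ to $i$, whose inner nodes are all less than $k$, then it has the arc $ik$, or $ki$, respectively.

Apply the Warshall-Floyd algorithm with a regular numbering. When $k$ becomes the pivot, $a_{ik}$ and $a_{kj}$ are finite only if $ik$ and $kj$ are arcs of $G$. So all but $\lambda(G)$ of the triple-operations can be omitted. For each of the $\nu(G)$ pairs, the first remaining operation has $a_{ij}=\infty$ and reduces to an addition. Hence we have

*Theorem 4. If $G$ has a regular numbering, the least cost of a valid monotone algorithm for $G$ is exactly $2\lambda(G)-\nu(G)$.*

4.3. *Star networks and matrix products.* Let the nodes be divided into nonempty sets $A_0,A_1,\dots,A_m$ of sizes $a_0,a_1,\dots,a_m$. Let two nodes be joined in both directions exactly when they lie in a common set $A_0\cup A_p$. This is the star network of [1, §4.4]. Any numbering which puts $A_0$ last is regular, and §4.2 then gives the algorithm proposed there. By Theorem 4 the least cost among all monotone algorithms is

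$$2a_0(n-1)(n-2)+2\sum_{p=1}^m a_p(a_0+a_p-1)(a_0+a_p-2)-2\sum_{1\le p<q\le m}a_pa_q .$$

Next, let $G$ have three layers of $n_1,n_2,n_3\ge1$ nodes, with all arcs from the first layer to the second and from the second to the third. Any numbering which puts the second layer last is regular. Thus the min-plus product of an $n_1\times n_2$ and an $n_2\times n_3$ matrix of positive integers has least cost exactly $n_1n_3(2n_2-1)$ among all monotone algorithms.

*Remark 3.* Theorem 3 counts only paths of length 2. We have not extended to monotone algorithms the bound of [1, Theorem 9], which also counts longer disjoint paths. Nor do our proofs cover algorithms required to be correct only for symmetric spans, or only for a fixed finite set of spans such as $\{0,\infty\}$.
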